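# A short proof of the Fujita–Ishii theorem on uniqueness sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a minimization formula built from a real-valued quasi-pseudo metric, Fujita and Ishii showed that a set is a uniqueness set exactly when its closure, for the symmetrized distance, contains the region of minimization. We prove this from the definitions, using the triangle inequality, one test function and one exchange of infima. A further short argument gives their description of the minimal uniqueness sets.

## 1. Introduction

Let $\Omega$ be a set and let $d:\Omega\times\Omega\to\mathbb R$ satisfy

$$d(x,x)=0,\qquad d(x,y)\le d(x,z)+d(z,y)\qquad\text{for }x,y,z\in\Omega. \tag{1.1}$$

Such a quasi-pseudo metric need not be symmetric or nonnegative. Given a nonempty $A\subset\Omega$, consider the functions $u:\Omega\to\mathbb R$ with

$$u(x)=\inf_{y\in A}\big(d(x,y)+u(y)\big)\qquad\text{for }x\in\Omega. \tag{1.2}$$

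Value functions in optimal control obey such formulas, with $d(x,y)$ the least cost of travel from $y$ to $x$. So do solutions of Hamilton–Jacobi equations in weak KAM theory, where $A$ is the Aubry set, enlarged by the boundary when appropriate; see [2, 6].

A set $D\subset\Omega$ is a *uniqueness set* for $A$ if every such $u$ also satisfies (1.2) with $D$ in place of $A$. The main theorem of Fujita and Ishii [3, Theorem 2.8] says that this happens if and only if $A$ lies in the closure of $D$ for the pseudo metric

$$\lambda(x,y)=d(x,y)+d(y,x).$$

They deduce a description of the minimal uniqueness sets [3, Theorem 2.11, Corollary 2.12]. We prove these results here under the same hypotheses.

The proof of sufficiency in [3] studies the function $y\mapsto d(x,y)+u(y)$ and rests on four preparatory steps:

- the estimate $u(x)-u(y)\le d(x,y)$, from the proof of their Theorem 2.3;
- constancy of the function on classes of points at $\lambda$-distance zero (their Theorem 2.5);
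- transfer of the infimum to the quotient space, by choosing representatives (their Corollary 2.6);
- Lipschitz continuity on the quotient (their Lemma 2.7).

The proof below uses none of these steps. The density condition says that a journey starting in $A$ can be routed through $D$ at arbitrarily small extra cost. This is identity (2.3), which involves $d$ alone. We substitute it into (1.2) and exchange two infima. For minimal sets, one observation about deleting a point replaces the passage through [3, Lemmas 2.9, 2.10 and Theorem 2.11].

The ingredients have precedents. The test function for necessity is the one in [3], and deletion of a point is used in [3, Lemma 2.10]. Identity (2.3) is known in Lawvere's theory [7] of metric spaces as enriched categories. For $d\ge0$, its equivalence with the density condition is contained in a result of Hofmann and Tholen [5, §1.8 and Proposition 2.2], proved there with adjoint modules; see also [4, §4.1]. Here it comes from two triangle inequalities. The exchange of infima is the usual associativity of min-plus products. Reduction to one point per class is classical in max-plus algebra [8, Theorem 2.8] and in weak KAM theory [1]. The contribution of this note is the shorter route to the theorems of [3], and no cited result is used in the proofs.

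Section 2 contains the statements and proofs. Section 3 gives two examples on an interval.

## 2. Main results

We assume (1.1) and fix a nonempty $A\subset\Omega$. For $B\subset\Omega$ write

$$\mathrm I_B(u)(x)=\inf_{y\in B}\big(d(x,y)+u(y)\big),$$

with $\inf\emptyset=+\infty$, and let $\mathcal S(A)$ be the set of $u:\Omega\to\mathbb R$ with $u=\mathrm I_A(u)$. Thus $D$ is a uniqueness set for $A$ when $u=\mathrm I_D(u)$ for all $u\in\mathcal S(A)$. We do not assume $D\subset A$.

**Theorem 2.1** (Fujita–Ishii). *For $D\subset\Omega$ to be a uniqueness set for $A$, it is necessary and sufficient that*

$$\inf_{z\in D}\lambda(y,z)=0\qquad\text{for every }y\in A. \tag{2.1}$$

**Proof.** *Necessity.* Let $y\in A$ and $u=d(\cdot,y)$. By (1.1), $u(x)\le d(x,z)+u(z)$ for all $x,z$, with equality at $z=y$. So $u\in\mathcal S(A)$, and therefore

$$0=u(y)=\mathrm I_D(u)(y)=\inf_{z\in D}\lambda(y,z).$$

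*Sufficiency.* The triangle inequality gives

$$d(x,y)\le d(x,z)+d(z,y)\le d(x,y)+\lambda(y,z). \tag{2.2}$$

Taking the infimum over $z\in D$ and using (2.1), we get

$$d(x,y)=\inf_{z\in D}\big(d(x,z)+d(z,y)\big)\qquad\text{for }x\in\Omega,\ y\in A. \tag{2.3}$$

Since infima commute, every $u\in\mathcal S(A)$ satisfies

$$u(x)=\inf_{y\in A}\,\inf_{z\in D}\big(d(x,z)+d(z,y)+u(y)\big)=\inf_{z\in D}\big(d(x,z)+u(z)\big).\qquad\square$$

To state the result on minimal sets we need the quotient notation of [3]. By (1.1), $\lambda$ is a pseudo metric; in particular $\lambda(x,y)\ge d(x,x)=0$. Put

$$[x]=\{y\in\Omega:\lambda(x,y)=0\},\qquad \widehat B=\{[x]:x\in B\}.$$

Then $\lambda$ induces a metric on $\widehat\Omega$, and we write $\mathrm{Cl}$ for closure in this metric. Condition (2.1) reads $\widehat A\subset\mathrm{Cl}\,\widehat D$. This is the meaning of "$\widehat D$ is dense in $\widehat A$" in [3], so Theorem 2.1 is precisely [3, Theorem 2.8].

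Write $\widehat A_0$ for the set of isolated points of $\widehat A$. An isolated point forms an open subset of $\widehat A$, so

$$\Theta\subset\widehat A\subset\mathrm{Cl}\,\Theta\quad\Longrightarrow\quad\widehat A_0\subset\Theta. \tag{2.4}$$

We say that $D$ *represents* $\Theta\subset\widehat\Omega$ if $z\mapsto[z]$ is a bijection from $D$ onto $\Theta$. In particular $D$ meets no class outside $\Theta$. This last requirement is tacit in [3] and cannot be dropped; see Example 3.1.

**Theorem 2.2** (Fujita–Ishii). *A set $D\subset\Omega$ is minimal under inclusion among the uniqueness sets for $A$ if and only if $\widehat A_0$ is dense in $\widehat A$ and $D$ represents $\widehat A_0$. Consequently, such a set exists exactly when $\widehat A_0$ is dense in $\widehat A$.*

**Proof.** Let $D$ be a minimal uniqueness set, let $z\in D$, and put $E=D\setminus\{z\}$. By Theorem 2.1, $\widehat A$ is contained in $\mathrm{Cl}\,\widehat D=\mathrm{Cl}\,\widehat E\cup\{[z]\}$ but not in $\mathrm{Cl}\,\widehat E$. Hence

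$$\widehat A\setminus\mathrm{Cl}\,\widehat E=\{[z]\}.$$

The left side is open in $\widehat A$ and disjoint from $\widehat E$, so $[z]\in\widehat A_0$ and $[z]\notin\widehat E$. Thus $z\mapsto[z]$ maps $D$ injectively into $\widehat A_0$. Its image is dense in $\widehat A$, and so equals $\widehat A_0$ by (2.4).

Conversely, suppose that $\widehat A_0$ is dense and that $D$ represents it. By Theorem 2.1, $D$ is a uniqueness set. If $E\subsetneq D$, then $\widehat E\subsetneq\widehat A_0$, so $E$ is not a uniqueness set, by (2.4) and Theorem 2.1.

For the last assertion, choose one point from each class in $\widehat A_0$. $\square$

The statement of [3, Theorem 2.11] now follows.

**Corollary 2.3.** *These conditions are equivalent:*

1. *$\widehat A_0$ is dense in $\widehat A$;*
2. *$\widehat A$ has a minimal dense subset;*
3. *$\widehat A_0$ is the smallest dense subset of $\widehat A$.*

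**Proof.** By (2.4), (1) implies (3), and (3) clearly implies (2). By Theorem 2.1, a set representing a minimal dense subset of $\widehat A$ is a minimal uniqueness set. Hence (2) implies (1), by Theorem 2.2. $\square$

The proof of Theorem 2.1 also gives the exact error when (2.1) fails.

**Proposition 2.4.** *Let $D\subset\Omega$ be nonempty, and put $\delta=\sup_{y\in A}\inf_{z\in D}\lambda(y,z)\in[0,\infty]$. Then*

$$\sup_{u\in\mathcal S(A)}\ \sup_{x\in\Omega}\big|\mathrm I_D(u)(x)-u(x)\big|=\delta.$$

**Proof.** Let $u\in\mathcal S(A)$. Adding $u(y)$ to (2.2) and taking infima over $z\in D$ and $y\in A$ gives $u\le\mathrm I_D(u)\le u+\delta$. For $y\in A$, the function $u=d(\cdot,y)\in\mathcal S(A)$ has $\mathrm I_D(u)(y)-u(y)=\inf_{z\in D}\lambda(y,z)$. Taking the supremum over $y\in A$ gives the reverse inequality. $\square$

## 3. Examples

Take $\Omega=[0,1]$, a constant $c\in\mathbb R$, and

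$$d(x,y)=|x-y|+c(x-y).$$

This is the cost associated with the Hamilton–Jacobi equation $|u'-c|^2=1$. It satisfies (1.1), is asymmetric for $c\ne0$, and takes negative values for $|c|>1$. For every $c$ we have $\lambda(x,y)=2|x-y|$, so the classes are singletons and closures are Euclidean.

**Example 3.1.** Let $D=\{1/n:n\ge1\}$ and $A=D\cup\{0\}$. The isolated points of $A$ form the dense subset $D$, so $D$ is the only minimal uniqueness set, by Theorem 2.2. The set $A$ also meets each isolated class in exactly one point, but it is not minimal. This is why a representing set must meet no other class.

If instead $A=\{0\}$, the only minimal uniqueness set is $\{0\}$. By Theorem 2.1, $D$ is still a uniqueness set. Thus a uniqueness set can be disjoint from $A$, and it need not contain a minimal one even when one exists.

**Example 3.2.** Let $A=[0,1]$. The uniqueness sets are the dense subsets of $[0,1]$, and none is minimal. For the grid $D=\{0,1/N,\dots,1\}$, with $N$ a positive integer, we have $\delta=1/N$. By Proposition 2.4, minimizing over this grid recovers every $u\in\mathcal S(A)$ to within $1/N$, and this bound is sharp for every $c$.
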